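# Exact Semidefinite Relaxations with Interpolation Constraints: An Inertia Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hermitian form is minimized over the matrices $U$ whose $k$ complex $m\times m$ blocks satisfy $U_iU_i^*=B_i\succ0$. Hachez and Nesterov showed that the semidefinite relaxation is exact for the cost matrices $C$ produced by interpolation problems over non-negative polynomials, a family with $O(km^2)$ parameters. Let $D$ be the diagonal matrix of the nodes, and let $\nu$ be the smaller of the numbers of positive and of negative eigenvalues of $\jmath(DC-CD)$. We prove that, for every Hermitian $C$, the relaxation has a solution of rank at most $\max\{m,\nu\}$. It is thus exact whenever $\nu\le m$, on a set of full dimension $k^2m^2$ that contains the earlier family. This threshold cannot be raised: for $\nu\le m+1$, exactness can fail and the problem is NP-hard. For negative semidefinite costs, we find the worst-case relaxation ratio for every bound on $\nu$. For positive definite costs, the rank bound extends to conditions on derivatives.

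**Keywords:** semidefinite relaxation, non-negative polynomials, interpolation constraints, displacement structure, inertia.

## 1 Introduction

Prescribing the values of a non-negative polynomial fixes the moduli of its spectral factor at the nodes and leaves the phases free. Optimizing over these phases is a quadratic problem on a torus, or on a product of unitary groups for matrix polynomials. Such problems are NP-hard in general. Hachez and Nesterov [7, Theorems 4.4, 4.5 and 5.2] proved that their semidefinite relaxation is exact when the cost comes from a positive definite Hankel or Toeplitz matrix and the number of nodes does not exceed the number of coefficients of the factor.

Other exactness results rely on Toeplitz data [10], on the graph and the signs of the entries [16], or on the cost being close to a planted rank-one matrix [1, 19]. For an arbitrary cost with $k$ blocks of order $m$, counting constraints gives a solution of rank at most $m\sqrt k$ [8, 15].

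In this article, the Hankel or Toeplitz hypothesis is replaced by a condition on the inertia of one commutator. The costs of [7] have a commutator of *rank* at most $2m$. We show that it suffices to have at most $m$ eigenvalues of *one sign*; the number of eigenvalues of the other sign is irrelevant. More generally, the smaller of the two counts, or $m$ if it is larger, bounds the rank of an optimal solution (Theorem 4.2). To our knowledge, this bound is new.

Several ingredients are classical. Commutators are the displacement operators of structured linear algebra [9]. A positive commutator limits the multiplicity of eigenvalues by the virial argument of spectral theory [13]. The rank reduction of Section 5 is a form of the extremal property of minimum-phase factors and Riccati solutions [12, 18]. The signature of a different matrix, also built from the off-diagonal blocks of a cost, was used by Pass [14] to bound the dimension of optimal transport plans.

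Section 2 computes the inertia of interpolation costs. Section 3 states the problem and parametrizes the new class. Section 4 proves the rank bound, gives a test that does not require the nodes to be known, and examines larger inertia. Inequality constraints and derivatives are treated in Sections 5 and 6, and NP-hardness in the Appendix.

**Notation** We write $\jmath^2=-1$, $\langle X,Y\rangle=\operatorname{Re}\operatorname{Trace}XY^*$, and $\|u\|_C^2=u^*Cu$ for $C\succ0$. The numbers of positive and negative eigenvalues of a Hermitian matrix are $n_+$ and $n_-$. Recall that $n_-\le r$ if the matrix is positive semidefinite on a subspace of codimension $r$. The space of polynomials of degree at most $n$ with coefficients in $\mathbb C^m$ is $\mathcal P_n$. Given a square matrix $D$, we set, for Hermitian $C$,

$$\nabla C=\jmath(D^*C-CD),\qquad \nu(C)=\min\{n_+(\nabla C),\,n_-(\nabla C)\}.$$

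The matrix $\nabla C$ is Hermitian, and

$$(D+\jmath I)^*C(D+\jmath I)-(D-\jmath I)^*C(D-\jmath I)=2\nabla C. \tag{1}$$

Unless stated otherwise, $D=\operatorname{diag}(x_0I_m,\dots,x_{k-1}I_m)$ with $k\ge2$ distinct real nodes, and $N=km$.

## 2 Interpolation costs

### 2.1 Real line

Let $k\le n+1$, so that the evaluation map $E:\mathcal P_n\to\mathbb C^N$ at the nodes is onto. Let $W\succ0$ define a norm on $\mathcal P_n$, and put

$$C=(EW^{-1}E^*)^{-1}. \tag{2}$$

Then $\|u\|_C=\min\{\|q\|_W:Eq=u\}$, and the minimum is attained at $Ju$, where $J=W^{-1}E^*C$. In [7], $W$ is block Hankel with Hermitian blocks. This implies $\|(x-\jmath)q\|_W=\|(x+\jmath)q\|_W$ on $\mathcal P_{n-1}$. An inequality will be enough for us.

**Proposition 2.1.** *If $\|(x-\jmath)q\|_W\le\|(x+\jmath)q\|_W$ for all $q\in\mathcal P_{n-1}$, then the matrix (2) satisfies $n_-(\nabla C)\le m$. If the reverse inequality holds, then $n_+(\nabla C)\le m$. In particular, $\operatorname{rank}\nabla C\le2m$ in the Hankel case.*

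*Proof.* The space $(x+\jmath)\mathcal P_{n-1}$ has codimension $m$ in $\mathcal P_n$. Hence the vectors $u$ such that $J(D+\jmath I)u=(x+\jmath)q$ for some $q\in\mathcal P_{n-1}$ form a subspace of codimension at most $m$. Applying $E$ to this equation gives $u=Eq$. Therefore

$$\|(D-\jmath I)u\|_C\le\|(x-\jmath)q\|_W\le\|(x+\jmath)q\|_W=\|(D+\jmath I)u\|_C .$$

By (1), $\nabla C$ is positive semidefinite on this subspace. For the second statement, exchange $\jmath$ and $-\jmath$. □

### 2.2 Unit circle

For distinct nodes of modulus one, let $\Omega=\operatorname{diag}(z_iI_m)$. The same proof, with the multipliers $1$ and $z$, shows that $n_-(C-\Omega^*C\Omega)\le m$ if $\|zq\|_W\le\|q\|_W$ on $\mathcal P_{n-1}$. The reverse inequality bounds $n_+$. Both hold when $W$ is block Toeplitz.

After multiplying $\Omega$ by a suitable unimodular scalar, we can write $\Omega=(D-\jmath I)(D+\jmath I)^{-1}$ with real nodes. By (1), $C-\Omega^*C\Omega$ is congruent to $\nabla C$. Thus the circle needs no separate treatment.

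**Example 2.1.** Let $\|q\|_W^2=q^*Tq+\sum_jw_j\|q_j\|^2$, where $T\succeq0$ is block Toeplitz and the weights $w_j>0$ are monotone. Then $\nu(C)\le m$. Increasing weights penalize the delay of the factor. Unlike the objectives of [7], this one is in general not a function of $|q|^2$ alone.

## 3 The optimization problem

Let $C$ be any Hermitian matrix of order $N$, and let $B_0,\dots,B_{k-1}\succ0$ have order $m$. For $p\ge m$, split $U\in\mathbb C^{N\times p}$ into blocks $U_i\in\mathbb C^{m\times p}$ and consider

$$v_p=\min\{\langle C,UU^*\rangle:\ U_iU_i^*=B_i,\ i=0,\dots,k-1\}. \tag{3}$$

With $p=m$ and the cost (2), this includes problems (27), (33) and (45) of [7]. The relaxation is

$$v_\infty=\min\{\langle C,X\rangle:\ X\succeq0,\ X_{ii}=B_i,\ i=0,\dots,k-1\}, \tag{4}$$

and it is *exact* if $v_m=v_\infty$. Its dual maximizes $\sum_i\langle B_i,Y_i\rangle$ over the Hermitian block diagonal matrices $Y$ with $C-Y\succeq0$. Both problems are strictly feasible. So an optimal $Y$ exists, and for it

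$$\langle C,X\rangle-v_\infty=\langle C-Y,X\rangle\quad\text{for every feasible }X. \tag{5}$$

The costs of small inertia have an explicit description.

**Proposition 3.1.** *Let $r\ge m$. Then $n_-(\nabla C)\le r$ if and only if*

$$C_{ij}=\frac{G_i(\Gamma_{ij}-I_r)G_j^*}{\jmath(x_i-x_j)},\qquad i\ne j, \tag{6}$$

*for some $G_i\in\mathbb C^{m\times r}$ and some block matrix $\Gamma\succeq0$ with diagonal blocks $\Gamma_{ii}=I_r$.*

*Proof.* Let $G$ be the $N\times r$ matrix with blocks $G_i$, and let $\hat G=\operatorname{diag}(G_i)$. Equation (6) says that

$$\nabla C=\hat G\Gamma\hat G^*-GG^*, \tag{7}$$

which implies $n_-\le r$.

Conversely, write $\nabla C=HH^*-GG^*$, where $G$ has $r$ columns and $H$ has at least $r$ columns; zero columns are allowed. The diagonal blocks of $\nabla C$ vanish, so $H_iH_i^*=G_iG_i^*$. The isometry $G_i^*a\mapsto H_i^*a$ extends to an isometry $V_i^*$ defined on $\mathbb C^r$. Then $H_i=G_iV_i$, and we take $\Gamma_{ij}=V_iV_j^*$. □

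Call $C$ *$r$-regular* if $\nabla C$ is positive or negative definite on a subspace of codimension at most $r$. This condition is open, and it implies $\nu(C)\le r$.

**Proposition 3.2.** *For $r\ge m$, the $r$-regular matrices are dense in $\{C:\nu(C)\le r\}$.*

*Proof.* Changing the sign of $C$ if necessary, assume (6). Keep the diagonal blocks of $C$. Replace each $G_i$ by a nearby matrix of full row rank, and replace $\Gamma$ by $(1-\epsilon)\Gamma+\epsilon I$ with small $\epsilon>0$. The first term in (7) becomes positive definite, so the new commutator is positive definite on the kernel of the new $G^*$. □

*Remark.* It follows that $\{C:\nu(C)\le m\}$ has non-empty interior in a space of dimension $k^2m^2$. By contrast, the matrices with $\operatorname{rank}\nabla C\le2m$ depend on at most $5km^2+k$ real parameters: at most $4mN$ for $\nabla C$, $km^2$ for the diagonal blocks and $k$ for the nodes. By Proposition 2.1, all costs of [7] lie in this smaller family.

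## 4 Solving the optimization problem

### 4.1 A preliminary result

Let $L=\max_{i,j}|x_i-x_j|$. The next estimate is uniform in the dual variable.

**Proposition 4.1.** *Suppose that $|w^*(\nabla C)w|\ge\delta\|w\|^2$, with $\delta>0$, on a subspace $\mathcal N$ of codimension at most $r$. For every Hermitian block diagonal $Y$, the matrix $C-Y$ has at most $r$ eigenvalues in $(-\delta/L,\delta/L)$.*

*Proof.* Put $Z=C-Y$. Since $Y$ commutes with $D$, we have $\nabla Z=\nabla C$. Translating the nodes, we may assume $\|D\|=L/2$. For $w\in\mathcal N$,

$$\delta\|w\|^2\le|w^*(DZ-ZD)w|\le L\|w\|\,\|Zw\|.$$

So $\mathcal N$ meets the spectral subspace of $Z$ for that interval only in zero. □

### 4.2 Exactness

**Theorem 4.2.** *Let $C$ be Hermitian and $r=\max\{m,\nu(C)\}$. For all $B_i\succ0$, relaxation (4) has an optimal solution of rank at most $r$. In particular, it is exact whenever $\nu(C)\le m$.*

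*Proof.* Suppose first that $C$ is $r$-regular. Let $X$ and $Y$ be optimal. By (5), $(C-Y)X=0$. Proposition 4.1 gives $\operatorname{rank}X\le\dim\ker(C-Y)\le r$, so $v_r=v_\infty$.

The feasible sets are compact and independent of $C$. Hence $v_r$ and $v_\infty$ are continuous functions of $C$. By Proposition 3.2, they coincide on all of $\{C:\nu(C)\le r\}$. A minimizer of (3) with $p=r$ now provides the required solution. □

Together with Section 2, this contains Theorems 4.4, 4.5 and 5.2 of [7]. It also covers the norms of Example 2.1. For these costs, the size of (4) remains independent of the degree $n$ once (2) has been computed.

*Remark.* For regular costs, the conclusion is stable. Under the hypothesis of Proposition 4.1, equation (5) and the trace inequality for ordered eigenvalues show that every feasible $X$ satisfies

$$\sum_{j>r}\lambda_j(X)\le\frac L\delta\,\big(\langle C,X\rangle-v_\infty\big),\qquad \lambda_1(X)\ge\lambda_2(X)\ge\cdots.$$

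*Remark.* The criterion is sufficient but not necessary. For $m=1$, every real matrix with non-positive off-diagonal entries gives an exact relaxation. But a real $C$ has $n_+(\nabla C)=n_-(\nabla C)$, so $\nu(C)\le1$ then forces $\operatorname{rank}\nabla C\le2$. The gain from rank to inertia concerns complex costs.

### 4.3 Unknown nodes and local minimizers

The nodes do not appear in (3), so any choice of them may be used in Theorem 4.2. For regular costs, the search for nodes can be replaced by one linear matrix inequality.

Let $\Pi_i$ be the projector on the $i$th block, and put $F_i=\jmath(\Pi_iC-C\Pi_i)$. We look for Hermitian operators $S_i$ on $(\mathbb C^N)^{\otimes r}$ such that

$$\sum_iF_i\otimes S_i\ \text{ is positive definite on the antisymmetric tensors of order } r+1. \tag{8}$$

Its size is polynomial in $N$ for fixed $r$. For $m=r=1$, the inequality has order $k(k-1)/2$.

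A feasible point $U$ of (3) is *second-order critical* if some Hermitian block diagonal $Y$ satisfies $(C-Y)U=0$ and

$$\langle C-Y,VV^*\rangle\ge0\quad\text{whenever } V_iU_i^*+U_iV_i^*=0\text{ for all } i.$$

Local minimizers have this property, because the blocks $U_i$ have full row rank.

**Theorem 4.3.** *Let $r\ge m$. If $C$ is $r$-regular for some choice of nodes, then (8) is feasible. If (8) is feasible, then for all $B_i\succ0$:*

1. *every optimal solution of (4) has rank at most $r$, and it is unique if $r=m$;*
2. *for $p\ge r+1$, every second-order critical point $U$ of (3) is a global minimizer, and $UU^*$ solves (4).*

*Proof.* Changing the sign of the nodes if necessary, assume that $\nabla C=\sum_ix_iF_i$ has at least $N-r$ positive eigenvalues. Take an orthonormal eigenbasis $e_j$ with eigenvalues $f_j$. Put $t_j=1$ if $f_j>0$ and $t_j=t$ otherwise, and let $S_i=x_i\operatorname{diag}(t_j)^{\otimes r}$.

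The form in (8) is diagonal in the basis of exterior products of the $e_j$. Its value at the product indexed by a set $I$ is a positive multiple of $\sum_{j\in I}f_j/t_j$. Each set of size $r+1$ contains an index with $f_j>0$. So all these values are positive for large $t$.

Now assume (8), and let $K=\ker(C-Y)$ for a Hermitian block diagonal $Y$. Since $Y$ commutes with $\Pi_i$, we have $w^*F_iw'=0$ for all $w,w'\in K$. If $K$ contained $r+1$ independent vectors, the form in (8) would vanish at their exterior product. Hence $\dim K\le r$.

For the optimal $Y$, every optimal $X$ has its range in $K$, which gives the rank bound. If $r=m$, then $\dim K=m$ and $X=RSR^*$ for a fixed basis matrix $R$ of $K$. The equation $R_0SR_0^*=B_0\succ0$ shows that $R_0$ is invertible and determines $S$.

Finally, let $U$ be second-order critical with $p>r$ columns and multiplier $Y$. These columns lie in $K$, so $Ua=0$ for some $a\ne0$. Every direction $V=wa^*$ is admissible, whence $C-Y\succeq0$. With $(C-Y)U=0$, this proves optimality. □

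The last step is the usual rank-deficiency argument for Burer–Monteiro factorizations [3]. For unstructured generic costs, the guarantees of [3] require a width of order $\sqrt k$ when $m=1$, and this order is needed in the real case [17]. Constant width was known to suffice for the unconstrained univariate sum-of-squares problem [11]. Here width $m+1$ suffices on an open dense subset of $\{C:\nu(C)\le m\}$, for all right-hand sides.

**Example 4.1.** The additional column cannot be dropped in general. Take $m=1$, $k=3$, $B_i=1$, and the matrix with zero diagonal and $C_{01}=C_{12}=C_{20}=e^{\jmath t}$, where $0<t<\pi/6$. The determinant of $\nabla C$ is a non-zero multiple of $\sin3t$, so $C$ is 1-regular. For $p=1$, the objective is $2\sum_j\cos(t+\phi_j)$ with $\sum_j\phi_j\equiv0\pmod{2\pi}$. The points $\phi_j\equiv2\pi/3$ and $\phi_j\equiv-2\pi/3$ are local minimizers with different values.

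### 4.4 Larger inertia ($\nu>m$)

The rank bound of Theorem 4.2 is attained.

**Proposition 4.4.** *For $r\ge m$, $k\ge r^2$ and any nodes, there is an instance with $\nu(C)\le r$ for which the only solution of (4) has rank $r$.*

*Proof.* Choose $U_i\in\mathbb C^{m\times r}$ of full row rank whose first rows $a_i$ are such that the matrices $a_i^*a_i$ span the Hermitian matrices of order $r$. Let $P$ be the orthogonal projector on the range of $U$. Take $C=I-P$ and $B_i=U_iU_i^*$. Then $\operatorname{rank}\nabla C\le2r$, so $\nu(C)\le r$.

The optimal value is zero, and any optimal solution is of the form $USU^*$. The constraints give $a_i(S-I)a_i^*=0$ for all $i$. Hence $S=I$. □

The inertia also controls the size of the gap. Let $\Theta\in\mathbb C^{r\times m}$ be a uniformly distributed isometry, with leading $m\times m$ block $\Theta_0$. Define

$$\mu=\frac1m\,\mathbb E\operatorname{Trace}(\Theta_0\Theta_0^*)^{1/2},\qquad \gamma_{m,r}=\frac rm\,\mu^2 .$$

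We have $\gamma_{m,m}=1$. For $m=1$, $\gamma_{1,r}=r\prod_{j=1}^{r-1}\big(\tfrac{2j}{2j+1}\big)^2$, which takes the values $1,\ 8/9,\ 64/75,\dots$ and tends to $\pi/4$. The rounding argument and the extremal example below follow [2, 4]. Theorem 4.2 is what makes them depend on the inertia.

**Theorem 4.5.** *Let $r\ge m$. If $C\preceq0$ and $\nu(C)\le r$, then $|v_m|\ge\gamma_{m,r}|v_\infty|$. No larger constant is valid for all $k$.*

*Proof.* Congruence by $\operatorname{diag}(B_i^{1/2})$ preserves $\nu$, so assume $B_i=I$. By Theorem 4.2, there is an optimal $X=UU^*$ where $U$ has $r$ columns.

Let $V_i$ be the unitary polar factor of $U_i\Theta$. Then $V$ is feasible for (3) with $p=m$. Unitary invariance gives $\mathbb E\,V\Theta^*=\mu U$ and $\mathbb E\,\Theta\Theta^*=(m/r)I$. With $c=r\mu/m$,

$$0\preceq\mathbb E\,(V-cU\Theta)(V-cU\Theta)^*=\mathbb E\,VV^*-\gamma_{m,r}X .$$

Taking the scalar product with $-C\succeq0$ proves the inequality.

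For sharpness, draw the blocks $U_i$ independently and uniformly subject to $U_iU_i^*=I$, and let $C=-UU^*$. Then $\nu(C)\le r$ and

$$|v_\infty|\ge\|U^*U\|_F^2\ge k^2m^2/r.$$

Denoting the nuclear norm by $\|\cdot\|_*$, we also have, for $A\in\mathbb C^{r\times m}$,

$$|v_m|^{1/2}=\max_{\|A\|_F=1}\sum_i\|U_iA\|_*=k\Big(\max_{\|A\|_F=1}\mathbb E\|U_0A\|_*+o(1)\Big)$$

almost surely as $k\to\infty$, by the uniform law of large numbers. The expectation is a concave, unitarily invariant function of $AA^*$, a matrix of trace one and rank at most $m$. Averaging over the unitary maps of an $m$-dimensional space containing its range shows that the maximum is reached when $\sqrt m\,A$ is an isometry. The maximum is therefore $\sqrt m\,\mu$. Thus $|v_m|/|v_\infty|\le\gamma_{m,r}+o(1)$. □

## 5 Additional inequality constraints

A single low-rank matrix can serve a whole convex cone of costs. In the next theorem, $D$ is an arbitrary square matrix. For a subspace $\mathcal N$, let

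$$\mathcal C(\mathcal N)=\{C=C^*:\ w^*(\nabla C)w\ge0\ \text{ for all } w\in\mathcal N\}.$$

When $D$ is the shift on $\mathcal P_n$ and $\mathcal N=\mathcal P_{n-1}$, the statement is the classical extremal property of outer factors mentioned in the Introduction. We give a direct proof of the form we need.

**Theorem 5.1.** *Let $\mathcal N=\ker G^*$, where $G$ has $r$ columns, and suppose that $\mathcal N$ contains no eigenvector of $D$. For every $X\succeq0$, there is $X'\succeq0$ of rank at most $r$ such that $\langle C,X'\rangle\le\langle C,X\rangle$ for all $C\in\mathcal C(\mathcal N)$.*

*Proof.* The pair $(D,G^*)$ is observable. By the pole assignment theorem [20], some matrix $D'=D-MG^*$ has its spectrum in the open upper half-plane. Since $\jmath D'$ is stable, Lyapunov's theorem gives $\Phi\succ0$ with $\jmath(D'^*\Phi-\Phi D')=I$. As $D'=D$ on $\mathcal N$, we obtain $w^*(\nabla\Phi)w=\|w\|^2$ for $w\in\mathcal N$.

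Among the matrices $X'\succeq0$ that satisfy the required inequalities, choose one minimizing $\langle\Phi,X'\rangle$. It exists because this set is closed and contains $X$, and $\Phi\succ0$.

Suppose that $\operatorname{rank}X'>r$. The space $(D+\jmath I)\mathcal N$ has codimension at most $r$. So the range of $X'$ contains a vector $u=(D+\jmath I)w\neq0$ with $w\in\mathcal N$. Put $u'=(D-\jmath I)w$. For small $\epsilon>0$, the matrix

$$X''=X'-\epsilon uu^*+\epsilon u'u'^*$$

is positive semidefinite. By (1), $\langle C,X'-X''\rangle=2\epsilon\,w^*(\nabla C)w$. This is non-negative on $\mathcal C(\mathcal N)$ and positive for $C=\Phi$, a contradiction. □

Return to the diagonal matrix $D$.

**Corollary 5.2.** *Let $G\in\mathbb C^{N\times m}$ have invertible blocks, and let $C,C_1,\dots,C_s\in\mathcal C(\ker G^*)$. Add the constraints $\langle C_j,\cdot\rangle\le\beta_j$ to (3), with $p=m$, and to (4). Then the two problems are feasible together and have the same optimal value, whatever $s$ and the $\beta_j$.*

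*Proof.* Every eigenvector of $D$ is supported on one block, so none lies in $\ker G^*$. Hermitian block diagonal matrices belong to the cone with both signs. Hence Theorem 5.1 preserves the diagonal blocks of $X$, and it increases none of the other forms. □

**Example 5.1 (Phase-only design).** Let $m=1$ and $e(s)=(e^{\jmath x_is})_i$. The weighted spectral energy of a signal $\sigma$ is

$$\int w(s)\,|e(s)^*\sigma|^2ds=\sigma^*C\sigma,\qquad C=\int w(s)\,e(s)e(s)^*ds.$$

Suppose that $w$ vanishes for $s<s_0$ and is non-negative, non-increasing and integrable on $[s_0,\infty)$. Since $\nabla(ee^*)=(ee^*)'$, integration by parts gives

$$\nabla C=-\int ee^*\,dw\succeq-w(s_0)\,e(s_0)e(s_0)^*.$$

All these costs lie in $\mathcal C(\ker e(s_0)^*)$. The relaxation is therefore exact for minimizing one such energy with prescribed moduli $|\sigma_i|$, under any number of upper bounds on others with the same edge $s_0$. A sum of $r$ such weights with different edges has $\nu(C)\le r$.

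## 6 Conditions on the derivatives

Attach an order $\ell_i\ge0$ to each real node and put $\omega=\prod_i(x-x_i)^{\ell_i+1}$. A vector now lists the Taylor coefficients, up to these orders, of a polynomial with coefficients in $\mathbb C^m$. Let $D$ be multiplication by $x$ modulo $\omega$. Its $i$th diagonal block $D_i$ consists of $m$ Jordan blocks of order $\ell_i+1$.

Define a linear map $\Lambda$ by

$$\Lambda(uv^*)=u(x)\,v(\bar x)^*\bmod\omega.$$

If $U$ represents the factor $Q$, then $\Lambda(UU^*)$ lists the values and derivatives of $QQ^*$ at the nodes. Since $\Lambda(Duv^*)=\Lambda(u(Dv)^*)$, every real linear function of $\Lambda(X)$ has the form $\langle A,X\rangle$ with $\nabla A=0$.

**Theorem 6.1.** *Let $C\succ0$ and $r=\max\{m,\nu(C)\}$. For every $X\succeq0$, there is $X'\succeq0$ of rank at most $r$ with $\Lambda(X')=\Lambda(X)$ and $\langle C,X'\rangle\le\langle C,X\rangle$.*

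*Proof.* Replacing $D$ by $-D$ if necessary, write $\nabla C=HH^*-GG^*$ as in the proof of Proposition 3.1. An eigenvector $v$ of $D$ satisfies $v^*(\nabla C)v=0$. Thus $G^*v=0$ would imply $H^*v=0$ and $(\nabla C)v=0$.

If $v$ belongs to a node with $\ell_i\ge1$, then $v$ is the image of some $v'$ under $D$ minus the eigenvalue. This gives $v'^*(\nabla C)v=\jmath\,v^*Cv\ne0$. So $G^*v\ne0$ at all these nodes.

At a node with $\ell_i=0$, the diagonal block of $\nabla C$ vanishes, and $H_i=G_iV_i$ with $V_iV_i^*=I$. Replace $G_i$ by a nearby $\tilde G_i$ of full row rank, and $H_i$ by $\tilde G_iV_i$. Then $\ker\tilde G^*$ contains no eigenvector of $D$. Moreover, $\tilde F=\tilde H\tilde H^*-\tilde G\tilde G^*$ has the same diagonal blocks as $\nabla C$.

For $i\neq j$, the blocks $D_i^*$ and $D_j$ have disjoint spectra. The Sylvester equations for the off-diagonal blocks therefore define a unique Hermitian $\tilde C$ with $\nabla\tilde C=\tilde F$ and with the diagonal blocks of $C$. It tends to $C$ as $\tilde G\to G$.

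Theorem 5.1 provides $\tilde X\succeq0$ of rank at most $r$ with $\Lambda(\tilde X)=\Lambda(X)$ and $\langle\tilde C,\tilde X\rangle\le\langle\tilde C,X\rangle$. Since $C\succ0$, these matrices stay bounded as $\tilde G\to G$. Any limit point has the required properties. □

Consequently, if $C\succ0$ and $\nu(C)\le m$, the relaxation is exact under arbitrary constraints on these values and derivatives. No strict feasibility is needed.

The proof of Proposition 2.1 applies unchanged when $E$ is reduction modulo $\omega$ and $\deg\omega\le n+1$. So the theorem covers the reduced real-line problems with $\ell_i\le n$ of [7, Section 6], where exactness was not certified. For Hankel costs, this particular conclusion can also be deduced from spectral factorization.

## 7 Conclusion

The exactness theorem of Hachez and Nesterov extends from a thin family of costs with a low-rank commutator to every cost with $\nu(C)\le m$. The same quantity bounds the rank of a solution for all Hermitian costs, and the relaxation gap for negative semidefinite ones. Both bounds are sharp in terms of $\nu$. The criterion remains a sufficient one: it does not describe all costs for which the relaxation is exact.

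## A Appendix

For $\nu(C)\le m$, rational data and $B_i=I$, Theorem 4.2 and the ellipsoid method [6] give $v_m$ to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The next value of the inertia is already hard. We adapt the construction in [7, Appendix], which is credited there to Nemirovskii. The new point is the control of the commutator.

**Proposition A.1.** *Fix $m\ge1$. Computing $v_m$ to an accuracy given in binary is NP-hard, even for $B_i=I$, rational nodes and rational symmetric $C$ with $\operatorname{rank}\nabla C\le2m+2$, hence with $\nu(C)\le m+1$.*

*Proof.* Let $a_1,\dots,a_t$ be positive integers with sum $S$. Deciding whether $\sum\pm a_\ell=0$ for some signs is NP-complete [5]. Index the blocks by $0,1,\dots,t,1',\dots,t'$. Let $u_i$ be the first row of $U_i$, and let $V_i$ consist of its other rows. Put

$$f(U)=\sum_\ell\|u_0+u_\ell+u_{\ell'}\|^2+\Big\|\sum_\ell a_\ell(u_\ell-u_{\ell'})\Big\|^2+\sum_i\|V_i-V_0\|_F^2 .$$

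If suitable signs exist, then $f=0$ for $V_i=V_0$, $u_\ell=e^{\pm2\pi\jmath/3}u_0$ and $u_{\ell'}=e^{\mp2\pi\jmath/3}u_0$.

Conversely, let $\eta=1/(35S)$ and suppose that $f(U)\le\eta^2$. Since $u_iV_0^*=u_i(V_0-V_i)^*$ has norm at most $\eta$, there are unimodular $z_i$ with $\|u_i-z_iu_0\|\le2\eta$. Hence

$$|1+z_\ell+z_{\ell'}|\le5\eta,\qquad\Big|\sum_\ell a_\ell(z_\ell-z_{\ell'})\Big|\le\eta+4S\eta .$$

With $s=z_\ell+z_{\ell'}$, we have $z_\ell-z_{\ell'}=\pm\jmath\sqrt{4-|s|^2}\,s/|s|$. Here $|s/|s|+1|\le10\eta$ and $|\sqrt{4-|s|^2}-\sqrt3|\le10\eta$. So $z_\ell-z_{\ell'}$ lies within $30\eta$ of $\pm\jmath\sqrt3$. For these signs, $\sqrt3\,|\sum\pm a_\ell|\le35S\eta=1$, and the integer $\sum\pm a_\ell$ is zero.

It remains to control the commutator. For any nodes, the second and third terms of $f$ contribute ranks at most $2$ and $2(m-1)$. The first term is $\sum_{i,j}A_{ij}u_ju_i^*$, where the off-diagonal entries of the symmetric matrix $A$ are $1$ on the pairs $(0,i)$ and $(\ell,\ell')$, and $0$ elsewhere. For $0<\epsilon\le1/2$, set

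$$(x_0,y_0)=(0,1),\qquad(x_\ell,y_\ell)=(\ell,0),\qquad(x_{\ell'},y_{\ell'})=(\ell+\epsilon,-\epsilon/\ell).$$

Replace the off-diagonal entries of $A$ by $(x_iy_j-y_ix_j)/(x_i-x_j)$. The first term then has a commutator of rank at most $2$. The entries equal to $1$ are unchanged, and the others have modulus at most $4(t+1)\epsilon$. Thus $f$ changes by at most $16t^2(t+1)\epsilon$ on the feasible set.

Take $\epsilon=\eta^2/(48t^2(t+1))$. The new minimum is at most $\eta^2/3$ if suitable signs exist, and at least $2\eta^2/3$ otherwise. All data have polynomial size. □
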